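# Scenarios Outside the Support: Optimal Convergence and Bound Computation for Chance Constrained Distributionally Robust Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known error bounds for discretizing a general ambiguity set on $N$ points in $\mathbb R^d$ are governed by a covering radius of order $N^{-1/d}$. We consider models whose data are Lipschitz functions of $m$ decision-dependent linear forms, and we allow scenarios outside the support. For arbitrary ambiguity sets on the unit ball, the optimal worst-case error is
$$(1+o(1))\min\Big\{N^{-1/d},\ \sqrt{(m^{2/d}-1)/(N^{2/d}-1)}\Big\}$$
when $d\to\infty$, $m$ is superpolynomial in $d$, and $2\le N\le d^d$. For every $m$, a Gaussian sample of size linear in $d$ and polynomial in $m$ achieves any fixed accuracy, whereas exponentially many scenarios are needed inside the ball. For fixed $m$, we characterize the symmetric convex supports on which quasi-polynomially many scenarios suffice. The proof settles a sparsification conjecture of Andoni, Błasiok and Filtser. The discretizations give finite-sample upper and lower bounds on the true optimal value. We also give explicit formulations for convex moment sets and Wasserstein balls.

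## 1. Introduction

Discretizing the support is a standard way to make a distributionally robust optimization (DRO) model finite. Lei and Mehrotra [1] analyzed it for the chance constrained model
$$v^*:=\inf_{x\in\mathcal X}\ \sup_{\mathbb P\in\mathcal P}\big\{\mathbb E_{\mathbb P}[F(x,\xi)]\ :\ \mathbb P(G(x,\xi)\le0)\ge1-\theta\big\},\tag{1}$$
with a general ambiguity set $\mathcal P$. They draw $N$ points from the support and keep the members of $\mathcal P$ carried by those points. Their error bound depends on the covering radius of the points, so it requires $N$ to be exponential in the dimension $d$ of $\xi$. Their confidence bounds concern the discretized model, whose value can be far below $v^*$.

This paper asks how many scenarios a general ambiguity set needs. For scenarios in the support, exponential growth is unavoidable even with a linear loss. The answer changes if the scenarios may be points that cannot occur. We work under the following assumption.

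**Assumption 1.** (1.1) $\Xi\subset\mathbb R^d$ is a compact convex body with $\Xi=-\Xi$, and $\mathcal P$ is a nonempty set of distributions on $\Xi$. (1.2) Let $\mathcal A_m$ be the set of $m\times d$ matrices with rows in $\Xi^\circ=\{a:a^T\xi\le1\ \forall\xi\in\Xi\}$. For each $x\in\mathcal X$ there is $A(x)\in\mathcal A_m$ such that, on all of $\mathbb R^d$,
$$F(x,\xi)=f(x,A(x)\xi),\qquad G(x,\xi)=g(x,A(x)\xi),$$
where $f(x,\cdot),g(x,\cdot):\mathbb R^m\to\mathbb R$ are 1-Lipschitz for $\|\cdot\|_\infty$.

After scaling, this covers joint linear chance constraints, piecewise linear losses and Lipschitz utilities of portfolio returns, provided that their coefficients are bounded. Nothing is assumed about $\mathcal X$ or the dependence on $x$. The set $\mathcal P$ need not be convex or satisfy a Slater condition.

### 1.1 Literature Review

Xu, Liu and Sun [2], Liu, Pichler and Xu [3], and Chen, Sun and Xu [4] studied discretizations of moment and Wasserstein sets on points of the support. The quantitative results in [3, 4], like those in [1], depend on the covering radius. Aigner et al. [5] reduced general ambiguity sets by aggregating probabilities on representative scenarios. Exact reformulations avoid discretization for particular sets and losses [6, 7].

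Mayer, Ullrich and Vybíral [8] showed that sampling Lipschitz ridge functions inside the ball suffers from the curse of dimensionality. Nemirovski and Shapiro [9] used amplified scenarios to enforce very small violation probabilities. Sinkhorn DRO [10] reweights Gaussian perturbations of the data, as does our Wasserstein example.

Our main tool, randomized rounding that preserves inner products, comes from communication complexity and quantization. For the Euclidean ball, it is known that about $\varepsilon^{-2}\log m$ bits preserve $m$ inner products [11, 12]. Rounding to a well-aligned random vector appears in [13], and the removal of shared randomness in [14]. Unbiased codebooks outside the ball were studied in [15], and codebooks that serve all Hilbert norms at once in [16]. Theorem 2 below adapts such ideas.

Andoni, Błasiok and Filtser [17] studied norms invariant under permutations and sign changes. If such a norm contains no copy of $\ell_\infty^k$ with distortion $1/\varepsilon$, they round with error $O(\varepsilon)$ to vectors having $k^{O(\log\log k)}\log^2d$ nonzero entries. Their Conjecture 9 states that $k^{O(1)}$ entries suffice.

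### 1.2 Contributions

We identify the quantity that replaces the covering radius under Assumption 1. Theorem 1 determines its optimal value on the ball, including the leading constant, for superpolynomial $m$ and $N\le d^d$. In particular, if $\log d\ll\log m\ll d$, the least number of scenarios for a fixed error $\varepsilon\in(0,1)$ is
$$N=m^{(1+o(1))/\varepsilon^2}.$$
Theorem 2 gives a non-asymptotic bound for all $m$. Theorem 3 treats every symmetric convex support for fixed $m$. It shows that there are exactly two obstructions to quasi-polynomial size: a large box inside the support, and the absence of a small sign-symmetric lift. Its proof also gives the conjecture of [17].

Section 4 derives bounds on $v^*$ itself. Section 5 gives explicit discretized sets, of quasi-polynomial size for convex moment constraints and of polynomial size for Wasserstein balls of order $p>1$ around a finite sample.

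These results concern the size of the approximation. The constants are not practical, and the finite chance constrained problem may still be hard to solve.

## 2. Model Approximation and Known Technical Results

A *discretization* of $\mathcal P$ consists of a finite set $S\subset\mathbb R^d$ and a nonempty set $\mathcal Q$ of distributions on $S$. The approximate model is (1) with $\mathcal Q$ in place of $\mathcal P$. Neither $S$ nor $\mathcal Q$ depends on $x$, $F$ or $G$. We do not require $S\subset\Xi$.

### 2.1 Additional Definitions

We write $|\cdot|$ for the Euclidean norm, $B$ for its unit ball, and $\|\cdot\|_\Xi$ for the norm with unit ball $\Xi$. The set of all distributions on $\Xi$ is $\mathcal D$. The letter $C$ denotes absolute constants that may change between occurrences.

**Definition 1.** Let $\mathcal L_m$ consist of the functions $\phi(\xi)=f(A\xi)$ with $A\in\mathcal A_m$ and $f$ 1-Lipschitz for $\|\cdot\|_\infty$. Put
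$$\operatorname{err}_m(\mathcal P,\mathcal Q)=\sup_{\phi\in\mathcal L_m}\Big|\sup_{\mathbb P\in\mathcal P}\mathbb E_{\mathbb P}\phi-\sup_{\mathbb Q\in\mathcal Q}\mathbb E_{\mathbb Q}\phi\Big|,$$
$$\beta_m(S)=\max_{\xi\in\Xi}\ \min_{\mathbb Q\text{ on }S}\ \max_{A\in\mathcal A_m}\mathbb E_{\zeta\sim\mathbb Q}\|A(\zeta-\xi)\|_\infty,\qquad \beta_m^*(N)=\inf_{|S|\le N}\beta_m(S).$$

If $m\ge|S|$, one row can be assigned to each scenario, and $\beta_m(S)$ is the covering radius of $S$.

**Definition 2.** For random vectors $\xi,\zeta$ and a matrix $A$, consider the conditions
$$\mathbb E\|A(\zeta-\xi)\|_\infty\le\varepsilon,\qquad \Pr(\|A(\zeta-\xi)\|_\infty>\varepsilon)\le\eta.\tag{2}$$
A *rounding* is a Markov kernel $K$ from $\Xi$ to $S$. It has *accuracy* $(\varepsilon,\eta)$ if (2) holds for every fixed $\xi\in\Xi$ and $A\in\mathcal A_m$, with $\zeta\sim K(\xi,\cdot)$.

Two sets of distributions are *$(\varepsilon,\eta)$-close* if, for every $A\in\mathcal A_m$, each member of either set has a coupling satisfying (2) with some member of the other.

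A rounding of accuracy $(\varepsilon,\eta)$ makes every $\mathcal P$ $(\varepsilon,\eta)$-close to its image $\mathcal PK=\{\mathbb PK:\mathbb P\in\mathcal P\}$.

### 2.2 Known Results

**(K1) Spherical caps.** Let $\omega$ be uniform on the unit sphere of $\mathbb R^d$, $d\ge2$, and let $v$ be a unit vector. Then $v^T\omega$ has density $\gamma_d(1-\tau^2)^{(d-3)/2}$, with $\gamma_d\ge1/2$ for $d\ge3$. Moreover,
$$\Pr\big((v^T\omega)^2\ge1-s^2\big)\le s^{d-1},\qquad 0\le s\le1.$$
The inequality holds because $\mathrm{Beta}(\frac{d-1}2,\frac12)$ stochastically dominates $\mathrm{Beta}(\frac{d-1}2,1)$.

**(K2) Coverings.** For $d\ge9$ and $0<r<1$, the ball $B$ can be covered by at most $Cd^{5/2}r^{-d}$ balls of radius $r$ [18]. For all $d$ and $0<\delta\le1$, the ball and the sphere contain $\delta$-nets of size at most $(3/\delta)^d$ [19].

**(K3) Gaussian samples** [19, Chapters 4 and 8]. Let $\Delta,\alpha\in(0,1)$. Let $\hat{\mathbb P}$ and $\hat{\mathbb E}$ refer to the empirical law of $N\ge C\Delta^{-2}(d+\log(1/\alpha))$ independent standard Gaussian vectors in $\mathbb R^d$. With probability at least $1-\alpha$, both of the following hold:

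- The empirical and Gaussian probabilities differ by at most $\Delta$ on every intersection of at most two halfspaces.
- The empirical second moment matrix is within $\Delta$ of the identity in operator norm.

**(K4) Gaussian inequalities** [19]. Let $\bar\Phi$ be the standard normal tail. For $R,w\ge0$,
$$\bar\Phi(R+w)\le\bar\Phi(R)e^{-Rw-w^2/2},$$
and $\bar\Phi(R)\ge e^{-R^2}$ for $R\ge2$. A standard Gaussian vector is at distance more than $w$ from a set of measure at least $1/2$ with probability at most $\bar\Phi(w)$. An $L$-Lipschitz function of it exceeds its mean by $w$ with probability at most $e^{-w^2/(2L^2)}$.

## 3. New Convergence Results

We first show that $\beta_m(S)$ is the exact worst-case error of $S$, and that it is large for scenarios near the ball.

**Proposition 1.** We have $\sup_{\mathcal P}\inf_{\mathcal Q\text{ on }S}\operatorname{err}_m(\mathcal P,\mathcal Q)=\beta_m(S)$. If $0<\eta\le1$ and $\beta_m(S)\le\varepsilon\eta$, there is a rounding onto $S$ of accuracy $(\varepsilon,\eta)$.

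*Proof.* Let $K(\xi,\cdot)$ attain the minimum in Definition 1. It can be chosen measurably, since the objective is continuous on a compact set. Then $\operatorname{err}_m(\mathcal P,\mathcal PK)\le\beta_m(S)$, and Markov's inequality gives the last claim.

Conversely, take $\mathcal P=\{\delta_\xi\}$ and test with $\phi=\|A(\cdot-\xi)\|_\infty$. Every $\mathbb Q\in\mathcal Q$ satisfies $\max_A\mathbb E_{\mathbb Q}\|A(\zeta-\xi)\|_\infty\le\operatorname{err}_m(\mathcal P,\mathcal Q)$. $\square$

**Proposition 2.** Let $\Xi=B$, $d\ge2$, $S\subset\rho B$ and $|S|\le N$. Every $\mathcal Q$ on $S$ satisfies
$$\operatorname{err}_1(\mathcal D,\mathcal Q)\ge1-\rho\sqrt{2\log(2N)/(d-1)}.$$

*Proof.* Put $s=(2N)^{-1/(d-1)}$ and $c=\sqrt{1-s^2}$, so that $c^2\le2\log(2N)/(d-1)$. By (K1) and a union bound, some unit vector $\xi$ satisfies
$$\xi^Tz\le c|z|\quad\text{for all }z\in S.\tag{3}$$
Test with $\phi(z)=\xi^Tz$. $\square$

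Thus error $1/2$ requires at least $\frac12e^{(d-1)/8}$ scenarios inside the ball. A set of polynomial size must reach out to distance at least of order $\sqrt{d/\log d}$.

### 3.1 The Optimal Error on the Ball

Define
$$\Lambda(m)=\sqrt{\frac{m^{2/d}-1}{N^{2/d}-1}},\qquad\Psi=\min\{N^{-1/d},\Lambda(m)\}.$$

**Theorem 1.** Let $\Xi=B$. Suppose that $d\to\infty$, $\log m/\log d\to\infty$ and $2\le N\le d^d$.

(a) There is a rounding onto at most $N$ points with accuracy $((1+o(1))\Psi,\ 8/d)$.

(b) For every $S$ with $|S|\le N$, there are $\xi,a_1,\dots,a_m\in B$ such that
$$\max_l a_l^T(\xi-z)\ge(1-o(1))\Psi\quad\text{for all }z\in S.$$

Consequently, $\beta_m^*(N)=(1+o(1))\Psi$. The same asymptotic value is the least error $\operatorname{err}_m(\mathcal D,\mathcal Q)$ of an $N$-point discretization of the single set $\mathcal D$.

Part (b) exhibits a joint linear constraint that holds surely under $\delta_\xi$, yet is violated by almost $\Psi$ in every scenario. The second term of $\Psi$ is the smaller one exactly when $m^{2/d}+N^{-2/d}<2$. So classical coverings are optimal once $m\ge2^{d/2}$.

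*Proof.* For each fixed integer $j$,
$$\frac{\Lambda(md^j)^2}{\Lambda(m)^2}-1=\frac{d^{2j/d}-1}{1-m^{-2/d}}=O\Big(\frac{\log d}{\min\{d,\log m\}}\Big)=o(1).\tag{4}$$
Both parts use the following parameters, for a number $m'\in(1,N)$:
$$s=(m'/N)^{1/d},\qquad c=\sqrt{1-s^2},\qquad\mu=\sqrt{1-(m')^{-2/d}},\qquad H=c^2+s^2\mu^2.$$
They satisfy $s\ge1/d$, $H=1-N^{-2/d}$, and
$$s\mu/\sqrt H=\Lambda(m').\tag{5}$$

*Proof of (b).* Let $r=(d^2N)^{-1/d}$. Then $r=(1-o(1))N^{-1/d}$ and $r\ge1/(2d)$. Draw $\xi$ uniformly from the sphere. By (K1), some point of $S$ is within distance $r$ of $\xi$ with probability at most $Nr^{d-1}\le2/d$. If $N\le m$, fix $\xi$ outside this event and use the rows $(\xi-z)/|\xi-z|$, $z\in S$.

Suppose that $N>m$, and take $m'=m/d^4$. Call $z\in S$ *aligned* if $\xi^Tz>c|z|$. The expected number of aligned points is at most
$$Ns^{d-1}=m'/s\le m/d^3.$$
We can therefore fix $\xi$ so that at most $m/2$ points are aligned and none is within distance $r$. For each aligned $z$, use the row $(\xi-z)/|\xi-z|$. Its value at $\xi-z$ is at least $r$.

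By (K2), at most $m/2$ balls of radius $(m')^{-1/d}$ cover $B$. Let $b_l$ be the directions of their nonzero centers. A unit vector in the $l$th ball has inner product at least $\mu$ with $b_l$. Hence $\max_l b_l^Tw\ge\mu|w|$ for all $w$. Let $\Pi$ be the orthogonal projection onto $\xi^\perp$, and add the rows
$$a_l=(s\mu\,\xi-c\,\Pi b_l)/\sqrt H\in B.$$
A point that is not aligned has the form $z=\tau\xi+w$, with $w\perp\xi$ and $\tau\le(c/s)|w|$. For such a point,
$$\max_l a_l^T(\xi-z)\ge\frac{s\mu(1-\tau)+c\mu|w|}{\sqrt H}\ge\frac{s\mu}{\sqrt H}.$$
We have used at most $m$ rows, so (4) and (5) give (b).

*Proof of (a).* The set $S=\{0\}$ has accuracy $(1,0)$. Together with (K2), this gives accuracy $((1+o(1))N^{-1/d},0)$ for all $N$. By (4), it remains to attain $(1+o(1))\Lambda(m')$ for $m'=md^{18}$. If $m'\ge N$, then $\Lambda(m')\ge1$ and $S=\{0\}$ suffices.

Assume that $m'<N$, and put $\delta=d^{-4}$ and $t=c/H$. Since $1/d\le\mu^2\le H\le1$,
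$$t\le\sqrt d,\qquad\Lambda(m')\ge d^{-3/2},\qquad(1-tc)^2+t^2s^2\mu^2=\Lambda(m')^2.\tag{6}$$

*Step 1: a continuous rounding.* For a unit vector $v$, let $E_v$ be the band of the sphere on which $c\le v^T\omega\le c+\delta$. For $\tau\in[c,c+\delta]$ we have $1-\tau^2\ge s^2(1-3d^{-2})$. So by (K1), the band has measure at least $\delta s^d/4$.

Write a uniform point of $E_v$ as $\omega=\tau v+\sqrt{1-\tau^2}\,u$, where $u$ is uniform on the sphere of $v^\perp$. Fix $A\in\mathcal A_m$. Each row $a_l$ lies in the span of $v$ and some unit vector $b_l\perp v$. By the Cauchy–Schwarz inequality,
$$|a_l^T(t\omega-v)|^2\le(t\tau-1)^2+t^2s^2(b_l^Tu)^2.$$
By (K1) in dimension $d-1$, with probability at least $1-\delta$,
$$\max_l(b_l^Tu)^2\le1-(m/\delta)^{-2/(d-2)}\le\frac d{d-2}\,\mu^2.$$
Here we used $m/\delta\le m'$ and the inequality $1-y^\kappa\le\kappa(1-y)$ for $\kappa\ge1$. On this event, (6) gives
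$$\|A(t\omega-v)\|_\infty\le\Lambda':=\sqrt{d/(d-2)}\,\Lambda(m')+\sqrt d\,\delta.$$
Hence $W_{A,v}(\omega)=(\|A(t\omega-v)\|_\infty-\Lambda')_+$ lies in $[0,2\sqrt d]$ and has mean at most $2\sqrt d\,\delta$ on $E_v$.

*Step 2: finitely many points.* Draw $\lfloor\delta N\rfloor$ independent uniform points $\omega_j$ of the sphere. Let
$$S=\{i\delta t\,\omega_j:\ 1\le i\le d^4,\ 1\le j\le\lfloor\delta N\rfloor\},$$
so that $|S|\le N$. The number of $\omega_j$ in a given band is binomial with mean at least $\delta^2m'/8=md^{10}/8$. It is at least $md^{10}/16$, except with probability $e^{-md^{10}/64}$.

Given their indices, these points are independent and uniform on the band. When there are at least $md^{10}/16$ of them, Hoeffding's inequality shows that the average of $W_{A,v}$ over them exceeds $4\sqrt d\,\delta$ with probability at most $e^{-md^2/8}$.

Let $v$ range over a $\delta$-net of the sphere, and each row of $A$ over a $\delta$-net of $B$. There are at most $(3d^4)^{(m+1)d}=e^{o(md^2)}$ pairs $(A,v)$, so some sample works for all of them. For this sample, the average is at most $6\sqrt d\,\delta$ for all net points $v$ and all $A\in\mathcal A_m$.

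Given $\xi\in B$, choose a net point $v$ and $1\le i\le d^4$ with $|\xi-i\delta v|\le2\delta$. Let $\zeta=i\delta t\,\omega_j$, with $\omega_j$ uniform among the sample points in $E_v$. Then
$$\mathbb E\big(\|A(\zeta-\xi)\|_\infty-\Lambda'\big)_+\le8d^{-7/2}.$$
This rounding has accuracy $(\Lambda'+d^{-5/2},\,8/d)$. By (6), the first entry is $(1+o(1))\Lambda(m')$, which proves (a).

The final assertions follow from Proposition 1 and the test function $\phi(z)=-\max_l a_l^T(\xi-z)$. $\square$

### 3.2 Gaussian Scenarios

The next result holds for every number of forms.

**Theorem 2.** Let $\Xi=B$ and $m\ge1$.

(a) Let $\varepsilon,\eta\in(0,1]$ and $\alpha\in(0,1)$. Put $\ell=\log(17m/\eta)$ and $R=3\sqrt\ell/\varepsilon$. Let $S$ consist of
$$N\ge C\big(d+\log(1/\alpha)\big)(17m/\eta)^{72/\varepsilon^2}$$
independent $\mathcal N(0,R^{-2}I)$ vectors $z_j$. With probability at least $1-\alpha$, there is a rounding onto $S$ of accuracy $(\varepsilon,\eta)$ whose probabilities are all at most $2/(\bar\Phi(R)N)$.

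(b) If $d\ge2$ and $d^2\le N\le e^d$, then $\beta_m^*(N)$ is within an absolute constant factor of $\min\{1,\sqrt{\log(2m)/\log N}\}$.

*Proof.* (a) Note that $R\ge5$ and $e^{8R^2}=(17m/\eta)^{72/\varepsilon^2}$. Append an independent standard normal coordinate to each $Rz_j$, obtaining $g_j\in\mathbb R^{d+1}$. Assume the event in (K3) with $\Delta=e^{-4R^2}$, and write $\pi=\bar\Phi(R)$.

For $\xi\in B$, let $v=(\xi,\sqrt{1-|\xi|^2})$ and $E=\{g:v^Tg\ge R\}$. Round $\xi$ to $z_j$, with $j$ uniform among the indices for which $g_j\in E$. Since $\hat{\mathbb P}(E)\ge\pi/2$, the bound on the probabilities holds.

Fix $a\in B$, and put $X(g)=(a,0)^Tg$ and $Y(g)=(a,0)^T(g-Rv)$. Then $Y(g_j)=R\,a^T(z_j-\xi)$. For a Gaussian $g$ conditioned on $E$, we have $Y^2\le(v^Tg-R)^2+Z^2$ with $Z$ standard normal. By (K4), $\Pr(Y^2>y\mid E)\le2e^{-y/4}$. By (K3), the rounding therefore satisfies
$$\Pr(Y^2>y)\le4e^{-y/4}+4\Delta/\pi.\tag{7}$$

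For the far tail, (K3) gives
$$\hat{\mathbb E}(X^2-49R^2)_+=\hat{\mathbb E}X^2-\int_0^{49R^2}\hat{\mathbb P}(X^2>y)\,dy\le2e^{-49R^2/2}+\Delta+98R^2\Delta\le100R^2\Delta.$$
Since $Y^2\le2X^2+2R^2$, the rounding satisfies $\mathbb E(Y^2-100R^2)_+\le400R^2\Delta/\pi$. Adding the integral of (7) over $[4\ell,100R^2]$ yields
$$\mathbb E(Y^2-4\ell)_+\le16e^{-\ell}+800R^2e^{-3R^2}\le17e^{-\ell}=\eta/m.$$
Summing over the rows of $A$,
$$\mathbb E\big(R^2\|A(\zeta-\xi)\|_\infty^2-4\ell\big)_+\le\eta.$$
Because $4\ell+1\le R^2\varepsilon^2$, both conditions in (2) follow.

(b) The upper bound follows from (a) with $\eta=1$ and $\alpha=1/2$, using $N/d\ge\sqrt N$ and $\beta_m(\{0\})=1$.

For the lower bound, let $|S|\le N$ and $\beta=\beta_m(S)$. Take $\xi,c,s$ as in (3), whose derivation does not use the bound on $|z|$. Then, for $z\in S$,
$$\xi^Tz\le(c/s)|z-\xi|\le C\sqrt{\log N/d}\;|z-\xi|.$$
Let $\zeta$ have the optimal law for $\xi$. The row $\xi$ gives $\mathbb E\,\xi^T\zeta\ge1-\beta$. A matrix with independent uniform unit rows satisfies
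$$\mathbb E_A\|Aw\|_\infty\ge C^{-1}|w|\sqrt{\min\{\log(2m),d\}/d},$$
as is seen by writing its rows as normalized Gaussian vectors. Averaging over $A$ bounds $\mathbb E|\zeta-\xi|$, and we obtain
$$1-\beta\le C\beta\sqrt{\log N/\min\{\log(2m),d\}}.$$
Since $\log N\le d$, the claim follows. $\square$

### 3.3 General Supports

For a general $\Xi$, let $N(\varepsilon)$ be the least size of a set $S$ with $\beta_1(S)\le\varepsilon$. Since $\beta_1\le\beta_m\le m\beta_1$, this also governs every fixed $m$. We introduce two geometric parameters.

- $\operatorname{box}(\varepsilon)$ is the largest $k$ for which there are $y_1,\dots,y_k$ with $\|y_i\|_\Xi\ge\varepsilon$ and $\sum_i\pm y_i\in\Xi$ for all signs.
- $\operatorname{lift}(\Xi)$ is the least $n$ such that $\Xi\subset TU\subset2\Xi$ for a linear map $T$ and a compact convex set $U\subset\mathbb R^n$ invariant under sign changes of the coordinates.

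**Theorem 3.** For every symmetric convex body $\Xi$ and $0<\varepsilon\le1/3$,
$$\max\Big\{\log\operatorname{lift}(\Xi),\ \frac{\varepsilon^2}2\operatorname{box}(3\varepsilon)\Big\}\le\log N(\varepsilon)\le\frac C{\varepsilon^2}\operatorname{box}\Big(\frac\varepsilon{12}\Big)\log\frac{\operatorname{lift}(\Xi)}\varepsilon.$$
The lower bound holds for $\log|S|$ whenever some $\mathcal Q$ on $S$ has $\operatorname{err}_1(\mathcal D,\mathcal Q)\le\varepsilon$.

In particular, for a sequence of bodies $\Xi_d\subset\mathbb R^d$, the following are equivalent:

(i) $N(\varepsilon)$ is quasi-polynomial in $d$ for each fixed $\varepsilon$.

(ii) $\log\operatorname{lift}(\Xi_d)$ is polylogarithmic in $d$, and so is $\operatorname{box}(\varepsilon)$ for each fixed $\varepsilon$.

The upper bound rests on the next lemma. It combines Maurey's sampling argument [20] with a greedy change of density, in the spirit of Pisier's factorization theorem [21].

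**Lemma 4.** Let $v_1,\dots,v_n$ satisfy $\sum_i\pm v_i\in\Xi$ for all signs, and let $0<\delta\le1\le k$. Suppose that, among any signed sums of the $v_i$ over disjoint index sets, at most $k$ have $\|\cdot\|_\Xi$-norm at least $\delta$. Then there is a probability vector $p$ with $p_i\ge1/(2n)$ and the following property. If $\bar Z$ averages $\lceil4k/\delta^2\rceil$ independent copies of $v_I/p_I$, with $I\sim p$, then
$$\mathbb E\Big|a^T\Big(\bar Z-\sum_iv_i\Big)\Big|\le5\delta\qquad\text{for all }a\in\Xi^\circ.$$

*Proof.* For $a\in\Xi^\circ$, put $w(a)=(|a^Tv_i|)_{i\le n}$. Then $\|w(a)\|_1\le1$.

Let $c$ be the coordinatewise maximum of $w(a_1),\dots,w(a_t)$. Assign each index $i$ to one $l$ attaining that maximum, and let $I_l$ be the set of indices assigned to $l$. With $y_l=\sum_{i\in I_l}\operatorname{sign}(a_l^Tv_i)v_i$, we have $\|y_l\|_\Xi\le1$ and
$$\|c\|_1=\sum_la_l^Ty_l\le\sum_l\|y_l\|_\Xi\le k+\delta t.$$

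Now start from $c=0$. While some $a\in\Xi^\circ$ has $\|(w(a)-c)_+\|_1>2\delta$, replace $c$ by $\max\{c,w(a)\}$. After $t$ steps, $2\delta t\le\|c\|_1\le k+\delta t$. So the process stops with $t\le k/\delta$ and $\|c\|_1\le2k$. Choose a probability vector with $p_i\ge c_i/(4k)+1/(2n)$.

For $a\in\Xi^\circ$, write $a^Tv_i=x_i+r_i$, where $x_i$ is $a^Tv_i$ clipped to $[-c_i,c_i]$. Then
$$\mathbb E(x_I/p_I)^2\le4k\sum_i|x_i|\le4k,\qquad\mathbb E|r_I/p_I|=\sum_i|r_i|\le2\delta.$$
After averaging, the first part deviates from its mean by at most $\delta$ in expectation. The second deviates by at most $4\delta$. $\square$

*Proof of Theorem 3.* For the upper bound, take $T,U$ with $n=\operatorname{lift}(\Xi)$, and put $\delta=\varepsilon/12$. Given $\xi\in\Xi$, write $\xi=Tu$ with $u\in U$. Lemma 4 applies to $v_i=u_iTe_i/2$ with $k=\operatorname{box}(\delta)$.

Each $v_i/p_i$ lies on the line spanned by $Te_i$ and has norm at most $2n$. Round its norm down to a multiple of $\delta$. The result lies in a set of at most $5n^2/\delta$ vectors that does not depend on $\xi$. Twice the average of the rounded copies has error at most $12\delta=\varepsilon$. It takes values in a fixed set of size at most $(5n^2/\delta)^{\lceil4k/\delta^2\rceil}$, which gives the upper bound.

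For the lower bound, let $S=\{z_1,\dots,z_N\}$ and $\operatorname{err}_1(\mathcal D,\mathcal Q)\le\varepsilon$. We may replace $\mathcal Q$ by its closed convex hull. For $a$ on the boundary of $\Xi^\circ$,
$$\max_{\mathcal Q}\mathbb E\,a^T\zeta\ge1-\varepsilon,\qquad\max_{\mathcal Q}\mathbb E|a^T\zeta|\le1+\varepsilon,\qquad\max_{\mathcal Q}\mathbb E(|a^T\zeta|-1)_+\le\varepsilon.\tag{8}$$
By the first inequality and separation, every point of $(1-\varepsilon)\Xi$ is the mean of a member of $\mathcal Q$.

Let $U$ be the convex hull of all vectors $(\pm q_1,\dots,\pm q_N)$ with $q\in\mathcal Q$, and let $Tu=\sum_ju_jz_j/(1-\varepsilon)$. Then $\Xi\subset TU$. The second inequality in (8) gives $TU\subset\frac{1+\varepsilon}{1-\varepsilon}\Xi\subset2\Xi$. Hence $\operatorname{lift}(\Xi)\le N$.

Next let $y_1,\dots,y_k$ attain $\operatorname{box}(3\varepsilon)$, and choose $a_i\in\Xi^\circ$ with $a_i^Ty_i=\|y_i\|_\Xi$. Draw independent uniform signs $\sigma_i$. Then draw $\zeta$ from a member of $\mathcal Q$ with mean $(1-\varepsilon)\sum_i\sigma_iy_i$. This gives
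$$\mathbb E[\sigma_ia_i^T\zeta]=(1-\varepsilon)\|y_i\|_\Xi\ge2\varepsilon.$$
Let $\chi_i(z)$ be $a_i^Tz$ clipped to $[-1,1]$. The third inequality in (8) gives $\mathbb E[\sigma_i\chi_i(\zeta)]\ge\varepsilon$. By the sub-Gaussian maximal inequality,
$$k\varepsilon\le\mathbb E\max_{z\in S}\sum_i\sigma_i\chi_i(z)\le\sqrt{2k\log N}.$$
So $\log N\ge\varepsilon^2k/2$. $\square$

Lemma 4 also proves [17, Conjecture 9], without permutation invariance.

**Corollary 1.** Let $\|\cdot\|_\Xi$ be invariant under sign changes of the coordinates, and let $0<\varepsilon\le1$. Suppose that $\ell_\infty^k$ does not embed linearly in this norm with distortion $1/\varepsilon$. Then for each $\xi\in\Xi$ there is a random vector $\zeta$, with at most $\min\{\lceil4k/\varepsilon^2\rceil,4k^3\}$ nonzero entries, such that
$$\Pr\big(|a^T(\zeta-\xi)|>15\varepsilon\big)\le1/3\qquad\text{for all }a\in\Xi^\circ.$$

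*Proof.* If $k>d$, take $\zeta=\xi$. Otherwise, $k$ normalized coordinate vectors embed $\ell_\infty^k$ with distortion at most $k$, so $k>1/\varepsilon$.

Take $v_i=\xi_ie_i$. Suppose that $k$ disjointly supported signed sums $y_l$ have norm at least $\varepsilon$. Then $\varepsilon\|x\|_\infty\le\|\sum_lx_ly_l\|_\Xi\le\|x\|_\infty$ for all $x$, which is excluded. Now apply Lemma 4 with $\delta=\varepsilon$, followed by Markov's inequality. $\square$

## 4. Upper and Lower Bounds

For a set $\mathcal R$ of distributions with finite first moments, define
$$v_{\mathcal R}(\theta,\gamma)=\inf_{x\in\mathcal X}\ \sup_{\mathbb P\in\mathcal R}\big\{\mathbb E_{\mathbb P}F(x,\xi):\mathbb P(G(x,\xi)\le\gamma)\ge1-\theta\big\},$$
with $\sup\emptyset=-\infty$. Thus $v^*=v_{\mathcal P}(\theta,0)$. Solving the discretized model twice gives
$$\underline v=v_{\mathcal Q}(\theta-\eta,-\varepsilon)-\varepsilon,\qquad\overline v=v_{\mathcal Q}(\theta+\eta,\varepsilon)+\varepsilon.$$

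**Theorem 5.** Under Assumption 1.2, let $\mathcal P$ and $\mathcal Q$ be $(\varepsilon,\eta)$-close. Then
$$v_{\mathcal P}(\theta-2\eta,-2\varepsilon)-2\varepsilon\ \le\ \underline v\ \le\ v^*\ \le\ \overline v\ \le\ v_{\mathcal P}(\theta+2\eta,2\varepsilon)+2\varepsilon.$$
Moreover, if $\mathbb Q(G(x,\zeta)\le-\varepsilon)\ge1-\theta+\eta$ for all $\mathbb Q\in\mathcal Q$, then $\mathbb P(G(x,\xi)\le0)\ge1-\theta$ for all $\mathbb P\in\mathcal P$.

*Proof.* Fix $x$, and couple $\mathbb P$ with $\mathbb Q$ so that (2) holds for $A(x)$. The expectations of $F$ differ by at most $\varepsilon$. The values of $G$ differ by at most $\varepsilon$ outside an event of probability $\eta$. This proves the last claim. It also shows that, for all $\theta'$ and $\gamma$,
$$v_{\mathcal P}(\theta',\gamma)\le v_{\mathcal Q}(\theta'+\eta,\gamma+\varepsilon)+\varepsilon,$$
and likewise with $\mathcal P$ and $\mathcal Q$ exchanged. Each of the four inequalities is an instance of one of these two. $\square$

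With the sample of Theorem 2 and $\mathcal Q=\mathcal PK$, the interval $[\underline v,\overline v]$ is a finite-sample $100(1-\alpha)\%$ confidence interval for $v^*$. It is valid simultaneously for all models satisfying Assumption 1 with $\Xi=B$.

Regularity is needed only to control its width. Suppose that $v_{\mathcal P}$ is finite and $\kappa$-Lipschitz in each argument on $[\theta-2\eta,\theta+2\eta]\times[-2\varepsilon,2\varepsilon]$. Then
$$\overline v-\underline v\le4\varepsilon+4\kappa(\varepsilon+\eta).$$

## 5. Examples

For an arbitrary $\mathcal P$, the set $\mathcal PK$ is defined only as an image. Sections 5.1–5.3 give explicit alternatives for ambiguity sets of the three types discussed in [1]. In these subsections the rows of $A$ lie in $B$, and $\varepsilon,\eta\in(0,1]$.

### 5.1 Moment-Based Ambiguity Set

Call $\mathcal P$ *closed under conditioning* if, whenever $\xi$ has its law in $\mathcal P$ and $J$ is a finitely valued random variable, $\mathbb E[\xi\mid J]$ has its law in $\mathcal P$. By Jensen's inequality, this holds for
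$$\mathcal P=\{\mathbb P:\mathbb P(\Xi_0)=1,\ \mathbb E_{\mathbb P}\psi(\xi)\preceq0\},\tag{9}$$
where $\Xi_0\subset B$ is compact and convex, and $\psi$ is continuous and convex in the semidefinite order. The set of Delage and Ye [6] has this form. Equality constraints on second moments are not covered.

Draw independent standard Gaussian vectors $g_1,\dots,g_n$. To each word $h\in\{1,\dots,n\}^k$ attach the scenario $z_h=\frac1k\sum_tg_{h_t}$. Introduce a variable $q_h$ for every word of length $|h|\le k$, with $q_\emptyset=1$. For $|h|<k$, require
$$\sum_jq_{hj}=q_h,\qquad0\le q_{hj}\le\frac{8q_h}n,\qquad y_h=\sum_jq_{hj}g_j.\tag{10}$$
Omitting terms with $q_h=0$, require also
$$\frac1k\sum_{|h|<k}q_h\,\delta_{y_h/q_h}\in\mathcal P.\tag{11}$$
Let $\mathcal Q$ be the set of resulting laws $\sum_{|h|=k}q_h\delta_{z_h}$. For the set (9), condition (11) reads
$$y_h\in q_h\Xi_0,\qquad\sum_{|h|<k}q_h\psi(y_h/q_h)\preceq0,$$
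and these constraints are convex. The construction draws on Kashin representations [22] and on Peng's law of large numbers for sublinear expectations [23].

**Theorem 6.** Let $\mathcal P$ be a set of distributions on $B$ that is closed under conditioning. Suppose that
$$n\ge C\Big(\frac m{\varepsilon\eta}\Big)^4\big(d+\log(1/\alpha)\big),\qquad k\ge\frac C{\varepsilon^2}\log\frac{2m}\eta.$$
Then $\mathcal P$ and $\mathcal Q$ are $(\varepsilon,\eta)$-close with probability at least $1-\alpha$.

For fixed $\varepsilon,\eta,\alpha$, the size is $(2dm)^{O(\log 2m)}$.

*Proof.* Assume the event in (K3) with $\Delta=(\varepsilon\eta/(200m))^2$. Let $\mathcal W$ be the set of probability vectors with entries at most $8/n$.

*A martingale estimate.* Consider a random word, adapted to a filtration $(\mathcal F_t)$, whose conditional letter distributions lie in $\mathcal W$. We claim that
$$e=\frac1k\sum_t\big(g_{h_t}-\mathbb E[g_{h_t}\mid\mathcal F_{t-1}]\big)$$
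satisfies (2) in place of $\zeta-\xi$.

For a row $a$, let $X=a^Tg$, and let $X'$ be $X$ clipped at $\pm2\sqrt{\log(1/\Delta)}$. Integrating tails and applying the Cauchy–Schwarz inequality, (K3) gives
$$\hat{\mathbb E}e^{X'^2/4}\le\sqrt2+2,\qquad\hat{\mathbb E}|X-X'|\le\sqrt{2(\Delta^2+2\Delta)}\le3\sqrt\Delta.$$
Under any member of $\mathcal W$, these bounds increase by a factor of at most 8. So the clipped parts are conditionally sub-Gaussian with an absolute constant.

By the martingale Hoeffding inequality, their contribution to $\|Ae\|_\infty$ exceeds $y$ with probability at most $2m\exp(-ky^2/C)$. By the choice of $k$, it has mean at most $\varepsilon/2$ and exceeds $\varepsilon/2$ with probability at most $\eta/2$. The remainders contribute at most $48m\sqrt\Delta\le\varepsilon\eta/4$ in mean. Markov's inequality completes the claim.

*From $\mathcal P$ to $\mathcal Q$.* For every unit vector $a$, we have $\hat{\mathbb P}(a^Tg\ge1)\ge\bar\Phi(1)-\Delta\ge1/8$. The uniform law on these points lies in $\mathcal W$. By separation, every $\xi\in B$ equals $\sum_jw_jg_j$ for some $w\in\mathcal W$. Let $w(\xi)$ be the solution of least norm.

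Draw $\xi\sim\mathbb P$, and then draw $k$ independent letters from $w(\xi)$. Let $q_h$ be the probability of the prefix $h$. Then (10) holds, and $y_h/q_h$ is the conditional mean of $\xi$ given that prefix. Conditioning on a prefix of independent uniform length in $\{0,\dots,k-1\}$ gives (11). The claim, with $\xi$ included in $\mathcal F_0$, gives (2).

*From $\mathcal Q$ to $\mathcal P$.* Draw a full word from a feasible $q$. Let $\xi'=y_h/q_h$, where $h$ is its prefix of independent uniform length in $\{0,\dots,k-1\}$. By (11), $\xi'$ has its law in $\mathcal P$. So does its conditional mean $\xi$ given the full word. The scenario of that word minus $\xi$ is exactly $e$, so (2) holds. $\square$

### 5.2 Mean and Variance Ambiguity Set

The mean and variance set of [1] restricts the mean to a box and requires $\operatorname{Cov}_{\mathbb P}(\xi)\preceq\Sigma$ for a given matrix $\Sigma$. This set need not be convex. However, conditioning preserves the mean and decreases the covariance. So Theorem 6 applies on any compact convex support $\Xi_0\subset B$.

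Write $\bar\mu=\frac1k\sum_{|h|<k}y_h$. Condition (11) says that $\bar\mu$ lies in the box, that $y_h\in q_h\Xi_0$, and that
$$\frac1k\sum_{|h|<k}\frac{y_hy_h^T}{q_h}\preceq\Sigma+\bar\mu\bar\mu^T.$$
These constraints are convex once $\bar\mu$ is fixed.

### 5.3 Wasserstein Ambiguity Set

Let $\mathcal P$ contain all distributions on $\mathbb R^d$ within Euclidean $p$-Wasserstein distance $r$ of $\sum_{i\le M}\hat p_i\delta_{\hat\xi_i}$, where $1\le p<\infty$. Take $\ell,R$ and the Gaussian points $z_j$ as in Theorem 2, now with
$$N\ge C\big(d\log(2d)+\log(1/\alpha)\big)e^{8R^2}.$$
Write $\pi=\bar\Phi(R)$, and let $t$ range over the multiples of $1/\lceil1/\varepsilon\rceil$ in $[0,1]$. Let $\mathcal Q$ consist of the weights $q_{itj}\ge0$ on the scenarios $\hat\xi_i+tz_j$ that satisfy the linear constraints
$$\sum_{t,j}q_{itj}=\hat p_i,\qquad q_{itj}\le\frac2{\pi N}\sum_{j'}q_{itj'},\qquad\sum_{i,t,j}t^pq_{itj}\le r^p.\tag{12}$$

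**Theorem 7.** With probability at least $1-2\alpha$, the sets $\mathcal P$ and $\mathcal Q$ are $(2\varepsilon+r^p,\ \eta+r^p)$-close.

For $p>1$ and a target relative error $\varepsilon_0\le1$, choose the unit of length so that $r^{p-1}=\min\{\varepsilon_0,\eta\}$, and take $\varepsilon=\varepsilon_0r$. The sets are then $(3\varepsilon_0r,2\eta)$-close. For fixed $p,\varepsilon_0,\eta,\alpha$, the polytope (12) has size polynomial in $d$, $m$ and $M$.

*Proof.* Assume the event used in Theorem 2. Write a member of $\mathcal P$ as the law of $\hat\xi_I+w$, with $I\sim\hat p$ and $\mathbb E|w|^p\le r^p$. Put $t=0$ if $|w|>1$, and otherwise round $|w|$ down to a grid value $t$. Draw $j$ by rounding the direction of $w$ as in Theorem 2, using any direction if $w=0$.

The law of $(I,t,j)$ satisfies (12). The event $|w|>1$ has probability at most $r^p$ and contributes at most $r^p$ to the mean error. Off this event, rounding the length adds at most $\varepsilon$ to the error in Theorem 2. This gives one direction.

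For the other direction, let
$$D_A(g)=\min_{|y|\le R}\|A(g-y)\|_\infty,\qquad V_A=(D_A-2\sqrt{2\ell})_+.$$
The set $\{g:\|Ag\|_\infty\le\sqrt{2\ell}\}$ has Gaussian measure at least $1/2$. Within distance $R+u$ of it, $D_A\le\sqrt{2\ell}+u$. So (K4) gives $\Pr(D_A>\sqrt{2\ell}+u)\le\pi e^{-Ru}$, and hence $\mathbb EV_A\le\pi e^{-\ell}\le\pi\eta/17$.

Put $\lambda=\pi\eta/8\ge e^{-2R^2}$, and let $\hat{\mathbb E}$ average over the points $Rz_j$. Since $V_A$ is 1-Lipschitz, $\hat{\mathbb E}V_A\le\mathbb EV_A+\lambda$ except with probability $e^{-N\lambda^2/2}$. Since $\hat{\mathbb E}|g|\le\sqrt{2d}$, moving each row of $A$ by at most $\lambda/(\sqrt{2d}+R)$ changes $\hat{\mathbb E}V_A$ by at most $\lambda$.

By (K2), the logarithm of the size of a net of matrices with this mesh is at most $Ce^{2R^2}d\log(2d)$. A union bound therefore gives, outside an additional event of probability $\alpha$,
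$$\hat{\mathbb E}V_A\le\pi\eta/17+2\lambda\le\pi\eta/2\qquad\text{for all }A\in\mathcal A_m.$$
Thus $V_A(Rz_j)$ has mean at most $\eta$ under any weights satisfying (12).

Given $A$, choose $y_j\in B$ with $R\|A(z_j-y_j)\|_\infty=D_A(Rz_j)$. Couple $\hat\xi_i+tz_j$ with $\hat\xi_i+ty_j$, whose law is in $\mathcal P$ by (12). Since $2\sqrt{2\ell}+1\le2R\varepsilon$, this coupling satisfies (2) with $(2\varepsilon,\eta)$. $\square$

### 5.4 Non-Euclidean Supports

Two examples show that each obstruction in Theorem 3 occurs without the other. Let $\varepsilon\le1/3$.

*Budget sets and boxes.* Let $\Xi=\{\xi:\|\xi\|_\infty\le1,\ \|\xi\|_1\le\Gamma\}$ for an integer $1\le\Gamma\le d$. Then $\operatorname{lift}(\Xi)\le d$ and $\operatorname{box}(1)\ge\Gamma$. Since $\|\cdot\|_\Xi\le\|\cdot\|_1$, Lemma 4 applies to $v_i=\xi_ie_i$ with $k=\Gamma/\delta$. Theorem 3 and its proof give
$$\Gamma/18\le\log N(\varepsilon)\le C\varepsilon^{-3}\,\Gamma\log(d/\varepsilon).$$
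So the budget acts as the effective dimension. The full box, $\Gamma=d$, needs exponentially many scenarios wherever they are placed.

*The nuclear norm ball.* Let $\Xi$ be the nuclear norm ball of $r\times r$ matrices. This norm has cotype 2 [24], meaning that $(\sum_i\|y_i\|_\Xi^2)^{1/2}\le C\,\mathbb E\|\sum_i\pm y_i\|_\Xi$ for random signs. Hence $\operatorname{box}(\varepsilon)\le C\varepsilon^{-2}$.

We bound the lift by an argument modeled on [25]. Suppose that $\Xi\subset TU\subset2\Xi$ with $U\subset\mathbb R^n$ as in Section 3.3. Put $T_i=Te_i$ and $\nu(w)=\max_{u\in U}\sum_i|u_iw_i|$. For every matrix $Y$,
$$\|Y\|_{\rm op}\le\nu\big((\langle Y,T_i\rangle)_i\big)\le2\|Y\|_{\rm op}.$$
Let $w_i=\|T_i\|_F$. Taking $Y$ standard Gaussian and applying Jensen's inequality gives $\nu(w)\le C\sqrt r$.

Now take $Y=g\tilde g^T$ with independent standard Gaussian vectors $g,\tilde g$. For $w_i>0$, the variables $\langle Y,T_i\rangle/w_i$ are uniformly sub-exponential. So their largest absolute value has mean at most $C\log(2n)$. Therefore
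$$r/2\le\mathbb E\|Y\|_{\rm op}\le C\log(2n)\,\nu(w)\le C\sqrt r\,\log(2n).$$
By Theorem 3, $\log(2N(\varepsilon))\ge d^{1/4}/C$, where $d=r^2$.
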